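\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{prp}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\bf Dynamic Distributions From Noisy Functional Snippets: Polynomial Rates and the Order of the Minimax Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic differential equations allow short pieces of longitudinal trajectories to be joined into a law for the whole trajectory. Measurement error obstructs this approach: the measurements are not Markov, and removing Gaussian errors by deconvolution gives only logarithmic rates. We show that the joint law of the measurements can nevertheless be estimated at a polynomial rate. The latent process is an unknown, possibly nonlinear and time-varying diffusion in any dimension, with a regular elliptic diffusion matrix, Lipschitz drift and score, and sub-Gaussian marginals. Each subject is seen at $J$ consecutive points of a fixed grid with spacing $\Delta$. For independent Gaussian errors of variance $\nu^2\le1$, the exponent of the sample size in the minimax Kolmogorov risk is $\min\{1,J(J-2)\Delta/\nu^2\}$, up to constant factors that are free of $J$, $\Delta$ and $\nu$. Thus two visits at one spacing permit no polynomial rate, while three visits always do. For errors whose characteristic functions decay no faster than $\exp(-L|\xi|^\alpha)$ with $\alpha<2$, and which have some finite moment, three visits give the rate $n^{-1/2+o(1)}$ without knowledge of the error laws. No rank or source condition is imposed.
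\end{abstract}

\section{Introduction}
In an accelerated longitudinal study, each subject is followed over a small part of the age range of interest. The resulting pieces of trajectories are known as functional snippets. The questions asked of such data concern the whole range. In growth monitoring, for example, one needs the distribution of a child's measurement several years ahead given the present one, although no child in the study was followed that long.

Most methods for snippets complete the covariance surface under a structural assumption \citep{desc,dela21,lin,wagh}. \citet{dela16} used discrete Markov chains, and \citet{naep} study covariance estimation for Gaussian Markov processes, also under noise. \citet{zhou} proposed to model snippets by a stochastic differential equation (SDE) and to estimate the time-evolving law, which they call the dynamic distribution. Their method composes one-step conditional laws and needs only two visits per subject. Their theorems are for Gaussian processes. Their result on measurement error further uses a linear regression model and requires the error variance to tend to zero.

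Errors of fixed size change the problem. A Markov process observed with error is in general not Markov, so the observed one-step laws cannot be composed. In linear models, three measurements suffice to correct for this \citep{heis}. Beyond linear models one may deconvolve first, but under Gaussian errors and finite smoothness the rates are logarithmic \citep{carr,fan}. This is also the rate obtained by \citet{laco} for the transition density of a hidden Markov chain. Her polynomial rates under Gaussian errors require supersmooth latent densities. For unknown errors, \citet{hu} prove identification under injectivity conditions, and \citet{gass} prove identification and consistency for stationary chains.

Spectral methods for hidden Markov models avoid the latent law and estimate the law of the observations directly \citep{hsu,song,kand,hefn}. Their rates rest on finite rank, or on assumed relations between unknown operators, similar to the source conditions of instrumental regression \citep{daro}. The transition operator of an elliptic diffusion has infinite rank, and it is not evident that such relations hold. To our knowledge, no polynomial rate was known for a nonparametric class of finitely smooth diffusions observed in snippets under Gaussian errors.

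We determine when a polynomial rate is possible and find the order of its exponent. The target is the joint law of the measurements on the whole visit grid. This is the law with which a new measurement has to be compared in growth monitoring. It also determines the covariances of the latent process between distinct visits. The latent process ranges over the elliptic diffusions that satisfy Conditions \ref{A1}--\ref{A3} below. Errors are additive and independent, and the grid is fixed while the cohort size $n$ grows.

There are three contributions. First, for Gaussian errors of variance $\nu^2\le1$ and $J$ visits at spacing $\Delta$, the minimax risk lies between $n^{-16\vartheta-o(1)}$ and $n^{-c\vartheta}$, where
\begin{equation}\label{eq:theta}
\vartheta=\min\{1,\;J(J-2)\Delta/\nu^2\}
\end{equation}
and $c>0$ depends only on the class of diffusions. For $J=2$, the design in the main simulations of \citet{zhou}, not even the covariance at lag $2\Delta$ can be estimated at a polynomial rate. Second, for unknown errors that are less smooth than Gaussian in the sense of Condition \ref{B2}, three visits give the rate $n^{-1/2+o(1)}$ in every dimension. Third, for the law of two measurements at any lag, the three-visit rates are attained with two visits per subject if the study uses both spacings $\Delta$ and $2\Delta$.

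The algebraic form of our estimator comes from the spectral methods just cited. The main new step shows that, across one gap between visits, the entire past or future of a diffusion can be replaced by a band-limited function of one state, with an error that is exponentially small in the squared bandwidth. Its proof uses the logarithmic convexity method for backward uniqueness \citep{agmo,bard} and the duality between observation and control \citep{lion}. The lower bound uses two fine oscillations of the coefficients that are nearly invisible separately but interact over a longer lag, in analogy with the plasma echo of \citet{goul}.

Section \ref{sec:model} describes the model and Section \ref{sec:est} the estimator. The results are in Section \ref{sec:theory}, and their limitations are discussed in Section \ref{sec:dis}. Examples and all proofs are in the Supplementary Material, which follows the references.

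\section{Dynamic Distributions Under Measurement Error}\label{sec:model}
\subsection{Diffusion processes and time reversal}\label{sec:rev}
The latent process takes values in $\R^d$ and solves
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\{2a(t,X_t)\}^{1/2}dB_t,\qquad t\in[0,1],
\end{equation}
where $X_0$ is independent of the Brownian motion $B$. The drift $b$, the symmetric matrix $a$ and the density $p_t$ of $X_t$ are unknown.

We use the following consequence of \citet[Theorem 2.1]{haus}. Suppose that the coefficients of \eqref{eq:sde} are Lipschitz in $x$ with linear growth, uniformly in $t$, and that $p_t>0$ with $p$ and $\nabla p$ locally bounded. Then $X_{1-t}$ solves the martingale problem with coefficients $a(1-t,x)$ and $\bar b(1-t,x)$, where
\begin{equation}\label{eq:rev}
\bar b=-b+2\nabla\cdot a+2a\nabla\log p .
\end{equation}
If $\bar b$ is also Lipschitz with linear growth, this martingale problem is well posed, and the reversed process has the law of the solution of the corresponding SDE.

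\subsection{Noisy snippets}
Let $\Delta=1/K$ and $t_k=k\Delta$. The measurements that could be taken on a subject are
\[Y_k=X_{t_k}+\varepsilon_k,\qquad k=0,\ldots,K.\]
The errors are independent of each other and of $X$, with characteristic functions $\varphi_k$. Fix $2\le J\le K$. In the \emph{$J$-visit design} there is a cohort of $n$ subjects for each $j=0,\ldots,K-J+1$, and only $(Y_j,\ldots,Y_{j+J-1})$ is recorded for that cohort. Subjects are independent copies of $(X,\varepsilon_0,\ldots,\varepsilon_K)$. No subject is seen at all $K+1$ times.

We write $F$ for the distribution function of $(Y_0,\ldots,Y_K)$ on $\R^D$, $D=d(K+1)$, and $\Phi(\zeta)=E\exp(\ii\sum_k\zeta_k\cdot Y_k)$ for its characteristic function. The loss is $\|\hat F-F\|_\infty$. A dot denotes the bilinear product, also for complex vectors.

\section{Estimation}\label{sec:est}
\subsection{Joining overlapping snippets}
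The procedure uses a block length $m\ge1$ with $2m+1\le J$, a bandwidth $M\ge2$ and a ridge parameter $\lambda>0$. It also uses a working error characteristic function $w$. We take $w(\xi)=e^{-\nu^2|\xi|^2/2}$ for Gaussian errors of variance $\nu^2$, and $w=1$ for unknown errors. Choose nodes $0=k_0<\cdots<k_N=K$ with gaps between $m/2$ and $m$.

Fix the frequency $\zeta=(\zeta_0,\ldots,\zeta_K)$ at which $\Phi$ is wanted. For $l<l'$, put
\[\Phi_{l,l'}(\xi,\xi')=E\exp\Big(\ii\xi\cdot Y_{k_l}+\ii\sum_{k_l<j<k_{l'}}\zeta_j\cdot Y_j+\ii\xi'\cdot Y_{k_{l'}}\Big),\]
and define, for $|\xi|,|\xi'|\le M$,
\begin{equation}\label{eq:inputs}
\begin{aligned}
\sA_l(\xi,\xi')&=\frac{\Phi_{l-1,l}(\xi,\xi')}{w(\xi)w(\xi')},&
\sD_l(\xi,\xi')&=\frac{\Phi_{l-1,l+1}(\xi,\xi')}{w(\xi)w(\xi')},\\
\se_0(\xi)&=\frac{\Phi_{0,1}(\zeta_0,\xi)}{w(\xi)},&
\se_N(\xi)&=\frac{\Phi_{N-1,N}(\xi,\zeta_K)}{w(\xi)}.
\end{aligned}
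\end{equation}
Each quantity involves at most $2m+1$ consecutive visits, so it can be estimated from one cohort. We regard $\se_0,\se_N$ as elements of the complex space $\mc H=L^2(\{|\xi|\le M\})$ and $\sA_l,\sD_l$ as integral operators on $\mc H$. We write $(u,v)=\int uv$. Algorithm \ref{alg} joins the estimates by a sequence of ridge regressions.

\begin{algorithm}[ht]
\KwIn{estimates $\hat\sA_l,\hat\sD_l,\hat\se_0,\hat\se_N$ of \eqref{eq:inputs}, and $\lambda$.}
\KwOut{$\hat\Phi(\zeta)$.}
\For{$l=N,\ldots,1$}{
$\hat y_l\leftarrow\hat\se_N$ if $l=N$, and $\hat y_l\leftarrow\hat\sD_lu_{l+1}$ otherwise\;
$u_l\leftarrow(\hat\sA_l^*\hat\sA_l+\lambda^2)^{-1}\hat\sA_l^*\hat y_l$, the minimizer of $\|\hat\sA_lu-\hat y_l\|^2+\lambda^2\|u\|^2$\;
}
$\hat\Phi(\zeta)\leftarrow$ the projection of $(\hat\se_0,u_1)$ onto the closed unit disc\;
\caption{Estimating the joint characteristic function}\label{alg}
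\end{algorithm}

\subsection{Estimation within a snippet}\label{sec:pool}
The \emph{basic estimator} takes $m=1$ and substitutes empirical characteristic functions in \eqref{eq:inputs}.

Under Gaussian errors, longer snippets can be used more efficiently by averaging errors over neighbouring visits. Let $\xi=(\xi_j)$ be a frequency vector on a window of $2m+1$ consecutive visits, extended by zero, and let $\chi(\xi)=\Phi(\xi)/\prod_jw(\xi_j)$. Bisect the window repeatedly, as evenly as possible, until all cells are singletons. This takes $\lceil\log_2(2m+1)\rceil$ steps. Let $\xi^{(\ell)}$ be obtained by replacing each $\xi_j$ with the average of $\xi$ over its cell after $\ell$ steps. For complex $z$, set
\begin{align*}
\xi(z)&=\xi^{(0)}+\sum_{\ell\ge1}z^\ell(\xi^{(\ell)}-\xi^{(\ell-1)}),\\
\hat G(z)&=\frac1n\sum_{i=1}^n\exp\Big\{\ii\,\xi(z)\cdot Y^{(i)}+\frac{\nu^2}2\,\xi(z)\cdot\xi(z)\Big\},
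\end{align*}
where $Y^{(i)}$ contains the measurements of subject $i$ in the window. Since $\xi(1)=\xi$, we have $E\hat G(1)=\chi(\xi)$. Near $z=0$ the frequency is spread over the window, which gives a much smaller variance. We define $\hat\chi(\xi)$ as the Taylor polynomial of $\hat G$ about $0$, of degree $p=\lfloor\log n/\{2\log(5/2)\}\rfloor$, evaluated at $z=1$. Truncation at a logarithmic degree is the usual device for extrapolating analytic functions \citep{dema}.

The \emph{pooled estimator} substitutes $\hat\chi(\xi)\prod_jw(\xi_j)$ for $\Phi(\xi)$ in \eqref{eq:inputs}. It runs Algorithm \ref{alg} if
\begin{equation}\label{eq:adm}
\sum_{k_{l-1}\le j\le k_l}|\zeta_j|\le c_0M\quad\text{for all }l,
\end{equation}
with $c_0$ from Lemma \ref{lem:proxy}, and otherwise sets $\hat\Phi(\zeta)=0$.

\subsection{Estimation of the distribution function}
Let $R=n^L$, with $L$ as in Section \ref{sec:theory}. For $y\in\R$, let $\bar y$ be the point of $[-R,R]$ nearest to $y$. Let $\psi_y$ be the indicator of $[-R,\bar y]$ convolved with the uniform density on $[-1/n,1/n]$, and put $\psi_y^*(s)=\int\psi_y(x)e^{-\ii sx}dx$. Both estimators of $F$ are defined by
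\begin{equation}\label{eq:Fhat}
\hat F(y_1,\ldots,y_D)=\mathrm{Re}\,\frac1{(2\pi)^D}\int_{\R^D}\hat\Phi(s)\prod_{i=1}^D\psi^*_{y_i}(s_i)\,ds .
\end{equation}

\section{Theoretical Results}\label{sec:theory}
For $L\ge1$, let $\mc P$ be the class of solutions of \eqref{eq:sde} that satisfy the following conditions for all $t$ and $x$. Derivatives are understood in the weak sense, and $\nabla$ acts on $x$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The eigenvalues of $a$ lie in $[L^{-1},L]$, and $|\partial_ta|+(1+|x|)|\nabla a|+|\nabla^2a|\le L$.
\item\label{A2} The drift is measurable, and $|b(t,0)|+|\nabla b|\le L$.
\item\label{A3} $0<p_t\le L$, $\;|\nabla\log p_t(0)|+|\nabla^2\log p_t|\le L$, and $E\exp(|X_t|^2/L)\le L$.
\end{enumerate}
These conditions imply that the reversed drift \eqref{eq:rev} satisfies \ref{A2} with a larger constant. Section \ref{supp:ex} gives Gaussian and non-Gaussian examples. For the errors we assume one of the following.
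\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $\varepsilon_k\sim\mc N(0,\nu^2I_d)$ with $0<\nu\le1$. Except in Theorem \ref{thm:nu}, $\nu$ is known.
\item\label{B2} The error laws are unknown and may vary with $k$. They satisfy $E|\varepsilon_k|^{1/L}\le L$ and, for a fixed $\alpha\in(0,2)$, $|\varphi_k(\xi)|\ge L^{-1}\exp(-L|\xi|^\alpha)$ for all $\xi$.
\end{enumerate}
Condition \ref{B2} covers Laplace, logistic and Student errors, and error-free measurements. Constants $c,C$, with or without a numerical index, are positive and depend only on $d$ and $L$. Constants $c_*,C_*$ may also depend on $K$, $J$ and $\nu$ or $\alpha$. Constants without a numerical index may change between occurrences.

Let $\mc B_M$ be the space of complex functions in $L^2(\R^d)$ whose Fourier transforms vanish outside $\{|\xi|\le M\}$. All upper bounds rest on the following property.

\begin{lem}\label{lem:proxy}
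There are $c_0,c_1\in(0,1]$ and $C$ such that the following holds for every process in $\mc P$. Let $M\ge2$, $j<k$, $\tau=t_k-t_j$, and $W=\exp(\ii\sum_{j<r<k}\zeta_r\cdot X_{t_r})$ with $\sum_{j<r<k}|\zeta_r|\le c_0M$. Let $(Z,Z')$ be either $(X_{t_j},X_{t_k})$ or $(X_{t_k},X_{t_j})$. For every Borel function $g$ with $|g|\le1$, there is $q\in\mc B_M$ with $\|q\|_2\le CM^{d/2}$ and
\[E\big|E[W\{g(Z')-q(Z')\}\mid Z]\big|\le CM^{d/2}e^{-2c_1\tau M^2}.\]
\end{lem}

For Brownian motion one could obtain $q$ by discarding the high frequencies of $g$. Variable coefficients convert high frequencies into low ones, so in general $q$ must also compensate for this conversion. The lemma shows that this is possible with exponential accuracy, although the coefficients have only one or two derivatives. Using it in both directions of time gives the stability of Algorithm \ref{alg}.

\begin{lem}\label{lem:stable}
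Consider a process in $\mc P$. Suppose that $\Gamma^{-1}\le|\varphi_k/w|\le\Gamma$ on $\{|\xi|\le M\}$ for all $k$, and that $\sum_{k_{l-1}<j<k_l}|\zeta_j|\le c_0M$ for all $l$. If $\lambda\ge\exp(-c_1m\Delta M^2)$ and each input of Algorithm \ref{alg} is within $\lambda$ of its target in norm, then
\[|\hat\Phi(\zeta)-\Phi(\zeta)|\le(\Gamma M)^{C_*}\lambda ,\]
where $C_*$ depends only on $d$, $L$ and $K$.
\end{lem}

For $m=1$ the condition on $\zeta$ is vacuous, and we obtain the following rates.

\begin{thm}\label{thm:three}
Let $J\ge3$. The basic estimator, tuned as in Section \ref{supp:three}, satisfies the following bounds uniformly over $\mc P$ and the stated error laws, for all large $n$.
\begin{enumerate}[label=(\roman*)]
\item Under \ref{B2},
\[E\|\hat F-F\|_\infty\le n^{-1/2}\exp\{C_*(\log n)^{\alpha/2}\}=n^{-1/2+o(1)}.\]
If also $|\varphi_k(\xi)|\ge L^{-1}(1+|\xi|)^{-L}$ for all $k$ and $\xi$, the bound is $n^{-1/2}(\log n)^{C_*}$.
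\item Under \ref{B1},
\[E\|\hat F-F\|_\infty\le(\log n)^{C_*}\,n^{-c_1\Delta/\{2(c_1\Delta+\nu^2)\}}.\]
\end{enumerate}
The same bounds hold for the distribution function of any pair $(Y_j,Y_k)$ if one observes only $n$ copies of each pair $(Y_l,Y_{l+1})$ and of each pair $(Y_l,Y_{l+2})$.
\end{thm}

The exponent in (ii) is positive and tends to $1/2$ as $\nu^2/\Delta\to0$. More visits help in two ways. Blocks of length $m$ multiply the exponent in the threshold of Lemma \ref{lem:stable} by $m$. Pooling also divides the effective error variance by $m$, as the next lemma shows.

\begin{lem}\label{lem:pool}
Consider a process in $\mc P$ and assume \ref{B1}. If $m^2\Delta\le\nu^2$ and $\sum_j|\xi_j|\le4M$, then
\[\{E|\hat\chi(\xi)-\chi(\xi)|^2\}^{1/2}\le Cn^{-1/9}\exp(C_1\nu^2M^2/m).\]
\end{lem}

Our main result is that these two gains give the correct order of the exponent. Let
\[R_n=\inf_{\hat F}\sup_{\mc P}E\|\hat F-F\|_\infty,\]
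where the infimum is over all estimators in the $J$-visit design.

\begin{thm}\label{thm:main}
Assume \ref{B1}, and let $L$ exceed a constant that depends only on $d$. There is $c=c(d,L)>0$ such that, for all $2\le J\le K$ and all large $n$,
\[c_*\max\big\{n^{-1/2},\,(\log n)^{-6}n^{-16\vartheta}\big\}\le R_n\le n^{-c\vartheta},\]
with $\vartheta$ as in \eqref{eq:theta}. The lower bound also holds for the mean absolute error in estimating $\Cov(X_0,X_{J\Delta})$. In particular, for $J=2$ both risks are at least $c_*(\log n)^{-6}$.
\end{thm}

The quantity $J(J-2)\Delta/\nu^2$ has a simple meaning. It is the length $(J-2)\Delta$ of the overlap between the windows of successive cohorts, multiplied by the precision $J/\nu^2$ of a snippet average. An exponent bounded away from zero thus requires a number of visits of order $\max(3,\nu\Delta^{-1/2})$, and this order suffices. The processes that give the second lower bound have standard normal marginals and approach the stationary Ornstein--Uhlenbeck process as $n$ grows. So the obstruction is present arbitrarily close to a Gaussian model.

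The upper bounds carry over to prediction for individual subjects.

\begin{crl}\label{crl}
Assume \ref{B1} and $J\ge3$. Let $r_n$ be the upper bound in Theorem \ref{thm:three}(ii) or Theorem \ref{thm:main}, and let $f$ be the density of $F$. There is an estimated probability density $\hat f$ such that, uniformly over $\mc P$ and for large $n$,
\[E\|\hat f-f\|_1\le(\log n)^{C_*}r_n .\]
A bound of the same form holds for $E\int\|\hat f(\cdot\mid y_S)-f(\cdot\mid y_S)\|_1f(y_S)\,dy_S$, for every set $S$ of visits, and for the mean absolute error in estimating $\Cov(X_{t_j},X_{t_k})$, $j\ne k$.
\end{crl}

On a sufficiently fine grid, the error variance need not be known.

\begin{thm}\label{thm:nu}
There is $\Delta_0=\Delta_0(d,L)>0$ with the following property. Let $\Delta\le\Delta_0$, $J\ge3$ and $\nu_0\in(0,1)$, and assume \ref{B1} with unknown $\nu\in[\nu_0,1]$. Then the upper bounds for estimating $F$ in Theorems \ref{thm:three}(ii) and \ref{thm:main} are attained up to a factor $n^{o(1)}$, uniformly over $\mc P$ and $\nu$.
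\end{thm}

Finally, these polynomial rates do not come from hidden smoothness in $\mc P$. The classical deconvolution bound \citep{carr,fan} still applies to the latent law.

\begin{prp}\label{prp}
Under the assumptions of Theorem \ref{thm:main}, the minimax Kolmogorov risk for the law of $X_0$ is at least $c_*(\log n)^{-3/2}$ for large $n$, even if every subject is measured at all $K+1$ times.
\end{prp}

\section{Discussion}\label{sec:dis}
Under Gaussian errors, the law of a whole measured trajectory can be estimated much faster than the latent law at one time, provided that the snippets overlap in an interval. This has a consequence for design. If a study can afford only two visits per subject, assigning a doubled spacing to some subjects makes polynomial rates possible for two-time laws at all lags.

The results have limits. Theorem \ref{thm:main} gives the exponent up to a constant factor, and its exact value remains open. The grid is fixed and regular. The logarithmic factors in the bounds grow with $K$, the tuning uses $L$, and we make no claim about performance in small samples. The Markov property of the latent process and the independence of the errors are used throughout. Irregular visit times, deterministic initial values and smooth trajectories with an unobserved velocity are not covered.

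\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Examples}\label{supp:ex}
Each of the following processes belongs to $\mc P$ for a suitable $L$.

\emph{Linear equations.} Let $b$ be affine in $x$ with bounded coefficients, let $a=a(t)$ be Lipschitz and positive definite, and let $X_0$ be a nondegenerate Gaussian vector. The mean of $X_t$, its covariance and the inverse covariance are bounded on $[0,1]$, which gives \ref{A3}. This includes the Ho--Lee and Ornstein--Uhlenbeck models with such initial values.

\emph{Langevin equations.} Let $a=I_d$ and $b=\nabla\log p_0$, where $p_0$ satisfies \ref{A3}. Then $p_t=p_0$. The density may be skewed or multimodal.

\emph{Prescribed growth charts.} Let $d=1$, and let $(p_t)$ be any family of densities that satisfies \ref{A3} and whose quantile curves solve $\dot x=v(t,x)$, with $|v(t,0)|+|\partial_xv|$ bounded. For any $a$ satisfying \ref{A1}, the drift $b=v+\partial_xa+a\,\partial_x\log p_t$ satisfies \ref{A2}. With this drift, $(p_t)$ solves the forward equation, which reduces to $\partial_tp=-\partial_x(vp)$. The diffusion started from $p_0$ therefore has the prescribed marginals.

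\section{Proofs}
\subsection{Proof of Lemma \ref{lem:proxy}}
\begin{proof}
We use only \ref{A1}, \ref{A2}, the bound $p_t\le L$ and the tail bound in \ref{A3}. By Section \ref{sec:rev}, the reversed process has these properties with a larger constant. It therefore suffices to treat $(Z,Z')=(X_{t_j},X_{t_k})$. In this proof $\|\cdot\|$ is the norm of $L^2(\R^d)$, and $\Pi$ is the orthogonal projection onto $\mc B_M$.

Put $Pg(x)=E\{Wg(X_{t_k})\mid X_{t_j}=x\}$. We show that for every continuous $g$ with compact support there is $q\in\mc B_M$ with
\begin{equation}\label{eq:control}
\|q\|\le2\|g\|,\qquad\|P(g-q)\|\le\eta\|g\|,\qquad\eta=Ce^{-c\tau M^2}.
\end{equation}
Let $\beta=b-\nabla\cdot a$. By \ref{A1} and \ref{A2}, $|\beta|\le C(1+|x|)$ and $|\nabla\beta|+|\beta||\nabla a|\le C$. In Steps 1 and 2 we also assume that $a$ and $\beta$ are smooth and bounded, with bounded derivatives of all orders. The constants will not depend on these additional bounds.

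\emph{Step 1: an observation inequality.} For smooth $f$ with compact support, $\int fPg=\int u(t_k)g$. Here $u(t_j)=f$, the function $u$ is multiplied by $e^{\ii\zeta_r\cdot x}$ at each intermediate visit $t_r$, and between visits
\[\partial_tu=-\mc Au-\beta\cdot\nabla u-(\nabla\cdot\beta)u,\qquad\mc Au=-\nabla\cdot(a\nabla u).\]
The solution lies in every $L^2$ Sobolev space. Write $\langle u,v\rangle=\mathrm{Re}\int u\bar v$, $H=\|u\|^2$ and $Q=\langle a\nabla u,\nabla u\rangle$. The function $H$ has no jumps, and
\begin{equation}\label{eq:H}
|H'+2Q|=|\langle(\nabla\cdot\beta)u,u\rangle|\le CH .
\end{equation}
In particular, $P$ is bounded on $L^2$. We claim that
\begin{equation}\label{eq:obs}
\|u(t_k)\|\le2\|\Pi u(t_k)\|+\eta\|f\|.
\end{equation}
We may suppose that $\|\Pi u(t_k)\|<\|u(t_k)\|/2$. Then $H>0$ on $[t_j,t_k]$ by \eqref{eq:H}. By Plancherel's identity, $\Lambda=Q/H$ satisfies $\Lambda(t_k)\ge3M^2/(4L)$.

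Between visits,
\[Q'=\langle(\partial_ta)\nabla u,\nabla u\rangle-2\|\mc Au\|^2-2\langle\mc Au,\beta\cdot\nabla u\rangle-2\langle\mc Au,(\nabla\cdot\beta)u\rangle.\]
The first term is at most $CQ$. So is the third, because integration by parts gives
\[\langle\mc Au,\beta\cdot\nabla u\rangle=\sum_{i,i',r}\int\Big\{a_{ii'}(\partial_i\beta_r)\,\partial_ru\,\partial_{i'}u-\tfrac12\partial_r(\beta_ra_{ii'})\,\partial_iu\,\partial_{i'}u\Big\}\]
for real $u$, and we apply this to the real and imaginary parts. Next, $v=\mc Au-\Lambda u$ is orthogonal to $u$. Hence
\[\|\mc Au\|^2=\|v\|^2+\Lambda^2H,\qquad|\langle\mc Au,(\nabla\cdot\beta)u\rangle|\le\|v\|^2+C(H+Q).\]
It follows that $Q'\le-2\Lambda^2H+C(H+Q)$. Together with \eqref{eq:H}, this gives
\[\Lambda'=Q'/H-\Lambda H'/H\le C(\Lambda+1).\]
At a visit $t_r$, the quantity $(\Lambda+1)^{1/2}$ increases by at most $L^{1/2}|\zeta_r|$. Since $\tau\le1$, Gronwall's inequality yields
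\[\{3/(4L)\}^{1/2}M\le\{\Lambda(t_k)+1\}^{1/2}\le C\big[\{\Lambda(t)+1\}^{1/2}+c_0M\big],\qquad t\in[t_j,t_k].\]
For small enough $c_0$, we conclude that $\Lambda+1\ge cM^2$ on the whole interval. By \eqref{eq:H}, $(\log H)'\le-2cM^2+C$. Thus $\|u(t_k)\|\le\eta\|f\|$, which proves \eqref{eq:obs}. By continuity, \eqref{eq:obs} holds for all $f\in L^2$.

\emph{Step 2: duality.} Let $\|g\|=1$. The set
\[\mc C=\{Pq+e:\ q\in\mc B_M,\ \|q\|\le2,\ \|e\|\le\eta\}\]
is convex, balanced and weakly compact. For every $f\in L^2$, \eqref{eq:obs} gives
\[\Big|\int fPg\Big|\le\|u(t_k)\|\le2\|\Pi u(t_k)\|+\eta\|f\|=\sup_{h\in\mc C}\Big|\int fh\Big|.\]
By the Hahn--Banach theorem, $Pg\in\mc C$. This is \eqref{eq:control}.

\emph{Step 3: general coefficients.} Multiply $\beta$ by a smooth cutoff of the form $\psi(x/i)$. Mollify this product and $a$ in $(t,x)$ at scale $1/i$, after extending them constantly in $t$. The resulting $\beta^i$ and $a^i$ satisfy the bounds used above, uniformly in $i$. The SDE coefficients $\beta^i+\nabla\cdot a^i$ and $(2a^i)^{1/2}$ have common Lipschitz and growth constants. For almost every $t$ they converge, locally uniformly in $x$, to the coefficients of \eqref{eq:sde}. By Gronwall's inequality, the solutions started at any fixed point converge in mean square.

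Let $P^i$ be the corresponding operators, and let $q^i$ satisfy \eqref{eq:control} for $P^i$. A subsequence converges weakly to some $q\in\mc B_M$ with $\|q\|\le2\|g\|$. A weakly convergent sequence in $\mc B_M$ is uniformly bounded and converges locally uniformly. Therefore $P^i(g-q^i)\to P(g-q)$ pointwise, and Fatou's lemma gives \eqref{eq:control}.

\emph{Step 4: bounded $g$.} By \ref{A3}, $\Pr(|Z'|>M)\le Le^{-M^2/L}$. So there is a continuous $g_0$, supported in $\{|x|\le M+1\}$, with $|g_0|\le1$ and $E|g(Z')-g_0(Z')|\le2Le^{-M^2/L}$. Apply \eqref{eq:control} to $g_0$. We have $\|g_0\|\le CM^{d/2}$ and $E|P(g_0-q)(Z)|\le L^{1/2}\|P(g_0-q)\|$. The lemma follows with $2c_1=\min(c,1/L)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}
\begin{proof}
The argument is deterministic. The inputs and the $u_l$ are held fixed, and expectations refer to a new subject. Write $x\lesssim y$ for $x\le(\Gamma M)^{C_*}y$, with $C_*$ depending only on $d$, $L$ and $K$. Put $Z_l=X_{t_{k_l}}$ and
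\begin{gather*}
h_l(x)=\varphi_{k_l}(\zeta_{k_l})e^{\ii\zeta_{k_l}\cdot x},\qquad
W_l=\prod_{k_{l-1}<j<k_l}\varphi_j(\zeta_j)e^{\ii\zeta_j\cdot X_{t_j}},\\
S_lu(x)=\int_{|\xi|\le M}u(\xi)\frac{\varphi_{k_l}(\xi)}{w(\xi)}e^{\ii\xi\cdot x}d\xi .
\end{gather*}
The map $S_l$ is a bijection from $\mc H$ to $\mc B_M$, with $\|S_lu\|_\infty\lesssim\|u\|$ and $\|S_l^{-1}q\|\lesssim\|q\|_2$. Lemma \ref{lem:proxy} applies to $W_l$, which differs from its $W$ by a constant factor of modulus at most one. Each block has duration at least $m\Delta/2$, so the error in that lemma is $\lesssim\lambda$.

Set $y_N=\se_N$ and $g_N=h_N$. For $l<N$, set
\[y_l=\sD_lu_{l+1},\qquad g_l(x)=h_l(x)E\{W_{l+1}S_{l+1}u_{l+1}(Z_{l+1})\mid Z_l=x\}.\]
Integrating out the errors and using the Markov property, we obtain for all $u,v\in\mc H$
\begin{equation}\label{eq:res}
(v,\sA_lu-y_l)=E\{S_{l-1}v(Z_{l-1})\,W_l\,(S_lu-g_l)(Z_l)\}.
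\end{equation}

\emph{Step 1: the ridge equations have small residuals.} We prove by downward induction that
\begin{equation}\label{eq:ind}
\|u_l\|\lesssim1,\qquad\|\sA_lu_l-y_l\|\lesssim\lambda .
\end{equation}
We have $\|g_l\|_\infty\lesssim1$ and $\|\hat y_l-y_l\|\lesssim\lambda$. This is immediate for $l=N$, and follows from $\|u_{l+1}\|\lesssim1$ otherwise. Apply Lemma \ref{lem:proxy} to a multiple of $g_l$, with $(Z,Z')=(Z_{l-1},Z_l)$. It gives $q\in\mc B_M$ with $\|q\|_2\lesssim1$ and
\[E|E\{W_l(q-g_l)(Z_l)\mid Z_{l-1}\}|\lesssim\lambda.\]
By \eqref{eq:res}, $u^\circ=S_l^{-1}q$ satisfies $\|u^\circ\|\lesssim1$ and $\|\sA_lu^\circ-y_l\|\lesssim\lambda$. Hence the ridge criterion is $\lesssim\lambda^2$ at $u^\circ$, and so also at its minimizer $u_l$. This gives $\|u_l\|\lesssim1$ and $\|\hat\sA_lu_l-\hat y_l\|\lesssim\lambda$, and \eqref{eq:ind} follows.

\emph{Step 2: small residuals suffice.} Let $V_l=h_0(Z_0)W_1h_1(Z_1)\cdots W_lh_l(Z_l)$, so that $\Phi(\zeta)=EV_N$. Let $z_l=S_lu_l-g_l$, so that $\|z_l\|_\infty\lesssim1$. We have $(\se_0,u_1)=E\{V_0W_1S_1u_1(Z_1)\}$. For $l<N$, the Markov property gives
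\[E\{V_{l-1}W_lg_l(Z_l)\}=E\{V_lW_{l+1}S_{l+1}u_{l+1}(Z_{l+1})\}.\]
Telescoping and using the Markov property again,
\[(\se_0,u_1)-\Phi(\zeta)=\sum_{l=1}^NE\{V_{l-1}W_lz_l(Z_l)\}=\sum_{l=1}^NE\{f_l(Z_{l-1})W_lz_l(Z_l)\},\]
where $f_l(x)=E(V_{l-1}\mid Z_{l-1}=x)$ and $|f_l|\le1$. Now apply Lemma \ref{lem:proxy} to $f_l$ in the reverse direction, with $(Z,Z')=(Z_l,Z_{l-1})$. It gives $\bar q\in\mc B_M$ with $\|\bar q\|_2\lesssim1$ such that replacing $f_l$ by $\bar q$ changes the $l$th term by $\lesssim\lambda$. By \eqref{eq:res} and \eqref{eq:ind}, the new term satisfies
\[|E\{\bar q(Z_{l-1})W_lz_l(Z_l)\}|=|(S_{l-1}^{-1}\bar q,\ \sA_lu_l-y_l)|\lesssim\lambda .\]
Finally, $|(\hat\se_0-\se_0,u_1)|\lesssim\lambda$, and projection onto the unit disc cannot increase the distance to $\Phi(\zeta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}\label{supp:three}
\begin{proof}
We first pass from $\Phi$ to $F$. For a scalar coordinate $U$ of a measurement, $\psi_y(U)$ can differ from $1\{U\le y\}$ only if $|U|\ge R-1$ or $|U-y|\le1/n$. The first event has probability at most $C/n$, by the moment bounds. Conditioning on the error and using \ref{A3}, the second has probability at most $Cr^{d-1}/n+Le^{-r^2/L}$ for any $r>0$, and hence at most $Cn^{-1/2}$. Also $|\psi_y^*(s)|\le2\min(R,|s|^{-1},ns^{-2})$ for all $y$, and this bound has integral $O(\log n)$. Fourier inversion in \eqref{eq:Fhat} gives
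\begin{equation}\label{eq:inv}
E\|\hat F-F\|_\infty\le C_*(\log n)^D\sup_\zeta E|\hat\Phi(\zeta)-\Phi(\zeta)|+C_*n^{-1/2}.
\end{equation}

Fix $\zeta$ and take $m=1$. Each input is an average of $n$ independent elements of a Hilbert space, with the Hilbert--Schmidt norm in the case of operators. Their norms are at most $\kappa=CM^d\sup_{|\xi|\le M}w(\xi)^{-2}$. The mean norm of the error of such an average is at most $\kappa n^{-1/2}$. By the bounded differences inequality, all errors are at most $\kappa n^{-1/2}\log n$ with probability at least $1-1/n$, for large $n$. Set
\[\lambda=e^{-c_1\Delta M^2}+\kappa n^{-1/2}\log n .\]
Lemma \ref{lem:stable} gives $E|\hat\Phi(\zeta)-\Phi(\zeta)|\le(\Gamma M)^{C_*}\lambda+2/n$ for every $\zeta$.

For (i), take $w=1$ and $M^2=\log n/(2c_1\Delta)$. Then $\lambda\le n^{-1/2}(\log n)^{C_*}$. We may take $\Gamma=L\exp(LM^\alpha)$, or $\Gamma=L(1+M)^L$ under the additional condition. For (ii), $\Gamma=1$ and $\kappa=CM^de^{\nu^2M^2}$, and we take $M^2=\log n/\{2(c_1\Delta+\nu^2)\}$. In each case \eqref{eq:inv} gives the claim.

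For a pair $(Y_j,Y_k)$, apply the same argument to the visits $j,\ldots,k$, with all intermediate frequencies equal to zero, and invert in $(\zeta_j,\zeta_k)$. The quantities \eqref{eq:inputs} then involve only pairs at lags $\Delta$ and $2\Delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pool}}
\begin{proof}
Let $\|U\|_{\psi_2}=\inf\{r>0:E\exp(|U|^2/r^2)\le2\}$. The drift $b(t,X_t)$ has bounded $\psi_2$ norm, and the martingale part of $X$ has a bounded diffusion matrix. Hence $\|X_t-X_s\|_{\psi_2}\le C|t-s|^{1/2}$.

After $\ell$ bisections, every cell has size between $(2m+1)2^{-\ell-1}$ and $(2m+1)2^{-\ell+1}$. So the Euclidean norm of $\xi^{(\ell)}$ is at most $CM(2^\ell/m)^{1/2}$, and
\begin{equation}\label{eq:small}
|\xi(z)|^2\le CM^2/m\qquad\text{for }|z|\le1/2 .
\end{equation}
Let $\mathbf X$ be the vector of latent values in the window, and let $\bar X_{j,\ell}$ be its average over the cell of level $\ell$ that contains $j$. Then
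\[U_\ell:=(\xi^{(\ell)}-\xi^{(\ell-1)})\cdot\mathbf X=\sum_j\xi_j\cdot(\bar X_{j,\ell}-\bar X_{j,\ell-1}).\]
Each difference is an average of increments over lags at most $Cm\Delta2^{-\ell}$. Thus $\|U_\ell\|_{\psi_2}\le CM(m\Delta2^{-\ell})^{1/2}$. As $5/4<\sqrt2$, the variable $U=\sum_\ell(5/4)^\ell|U_\ell|$ satisfies $\|U\|_{\psi_2}\le CM(m\Delta)^{1/2}$. Since $m\Delta\le\nu^2/m$, we obtain $Ee^{2U}\le2\exp(C\nu^2M^2/m)$.

The mean of $\hat G(z)$ is the entire function $G(z)=E\exp\{\ii\xi(z)\cdot\mathbf X\}$, and $G(1)=\chi(\xi)$. Because $\xi^{(0)}\cdot\mathbf X$ is real, $|\exp\{\ii\xi(z)\cdot\mathbf X\}|\le e^U$ for $|z|\le5/4$. Put $\Omega=2\exp(C_1\nu^2M^2/m)$ with $C_1$ large. Then $|G(z)|\le\Omega$ on $|z|=5/4$. On $|z|=1/2$, \eqref{eq:small} gives
\[E|\hat G(z)-G(z)|^2\le n^{-1}Ee^{2U}\exp\{3\nu^2|\xi(z)|^2\}\le\Omega^2/n.\]
By Cauchy's formula, the $k$th Taylor coefficient of $G$ is at most $\Omega(4/5)^k$ in modulus, and that of $\hat G-G$ has root mean square at most $\Omega2^kn^{-1/2}$. Therefore
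\[\{E|\hat\chi(\xi)-\chi(\xi)|^2\}^{1/2}\le\Omega\{2^{p+1}n^{-1/2}+5(4/5)^{p+1}\}\le7\Omega\,n^{-\log(5/4)/\{2\log(5/2)\}}.\]
The claim follows because $\log(5/4)/\{2\log(5/2)\}>1/9$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: upper bound}
\begin{proof}
For $J=2$ the bound is trivial. For $J\ge3$ and $\nu^2\le\Delta$ it follows from Theorem \ref{thm:three}(ii). In the remaining case, use the pooled estimator with
\[m=\Big\lfloor\min\Big(\frac{J-1}2,\frac\nu{\sqrt\Delta}\Big)\Big\rfloor,\qquad\frac{\nu^2M^2}m=\frac{\log n}{18C_1},\qquad\lambda=e^{-c_1m\Delta M^2}+n^{-1/36}.\]
Then $m\ge1$ and $\vartheta/16\le m^2\Delta/\nu^2\le1$. Consequently $\lambda\le2n^{-c\vartheta}$.

If \eqref{eq:adm} fails, the Cauchy--Schwarz inequality gives $|\zeta|^2\ge c_0^2M^2/(2m)$. In that case
\[|\hat\Phi(\zeta)-\Phi(\zeta)|=|\Phi(\zeta)|\le e^{-\nu^2|\zeta|^2/2}\le n^{-c}.\]
If \eqref{eq:adm} holds, every frequency vector $\xi$ needed in \eqref{eq:inputs} satisfies $\sum_j|\xi_j|\le4M$. Each value in \eqref{eq:inputs} equals $\chi(\xi)$ times a product of values of $w\le1$. By Lemma \ref{lem:pool}, its mean squared error is at most $Cn^{-1/9}$. Integrating over frequencies and applying Markov's inequality, all inputs are within $n^{-1/36}$ of their targets, except on an event of probability at most $C_*M^{2d}n^{-1/18}$. Lemma \ref{lem:stable} with $\Gamma=1$ gives
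\[E|\hat\Phi(\zeta)-\Phi(\zeta)|\le M^{C_*}(\lambda+n^{-1/18}).\]
By \eqref{eq:inv}, the risk is at most $(\log n)^{C_*}n^{-c\vartheta}$. Halving $c$ absorbs the logarithm for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: lower bound}
\begin{proof}
We use Le Cam's two-point bound: if two targets are at distance $r$ and the data laws are at total variation distance $v$, then the minimax risk is at least $r(1-v)/2$. It suffices to treat $d=1$, since independent stationary Ornstein--Uhlenbeck coordinates can be appended. Let $\gamma$ be the standard normal density. Let $T_t$ be the semigroup generated by $\mc L_0u=u''-xu'$. It multiplies the Hermite polynomial of degree $k$ by $e^{-kt}$.

For the bound $c_*n^{-1/2}$, compare the stationary process with generator $\mc L_0$ to the same process multiplied by $1+c_*n^{-1/2}$. Both targets change by order $n^{-1/2}$. The data are Gaussian, and their total Kullback--Leibler divergence is at most $1/2$ if $c_*$ is small. Pinsker's inequality completes this case. It remains to prove the second bound when $\vartheta=J(J-2)\Delta/\nu^2$.

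\emph{Step 1: four processes.} Put
\[I=2+J/\nu^2,\qquad\omega^2=4I\log n,\qquad h=\omega^{-3},\qquad\delta=\omega^{-4}.\]
Let $\rho$ be a smooth probability density supported in $(0,1)$ and symmetric about $1/2$. Let $\psi$ be a smooth cutoff that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\kappa(x)=\cos(\omega x)\psi(x/\omega^2)$. For signs $s,s'\in\{+1,-1\}$, define $P_{ss'}$ by $X_0\sim\gamma$ and
\[a(t,x)=1+\delta\kappa(x)\Big\{s\rho\Big(\frac{t_1-t}h\Big)+s'\rho\Big(\frac{t-t_{J-1}}h\Big)\Big\},\qquad b=\partial_xa-xa .\]
There is one pulse just before $t_1$ and one just after $t_{J-1}$. No cohort window contains both. The generator $u\mapsto\gamma^{-1}(\gamma au')'$ is symmetric in $L^2(\gamma)$, so $p_t=\gamma$ for all $t$. The quantities $|a-1|$, $|\partial_ta|$, $(1+|x|)|\partial_xa|$ and $|\partial_x^2a|$ are $O(1/\omega)$, uniformly. Hence all four processes belong to $\mc P$ for large $n$.

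\emph{Step 2: the data cannot reveal $s'$.} Compare $P_{s+}$ with $P_{s-}$. In both models every window starts from the law $\gamma$. Windows that do not contain the second pulse thus have the same law in both.

Consider a window that contains the second pulse, and hence not the first. Replace $\psi$ by $1$. The solution is unchanged until $|X_t|$ reaches $\omega^2$. Since $|b|\le2(1+|x|)$ and $a\le2$, Gronwall's inequality and the exponential martingale inequality show that $\sup_t|X_t|$ is sub-Gaussian, uniformly in $n$. So the replacement changes the law by at most $Ce^{-c\omega^4}$ in total variation.

Let $a_0(t,x)=1+\delta\rho\{(t-t_{J-1})/h\}\cos(\omega x)$. For real $\mu$, let $f_\mu$ be the density of the $J$ measurements when $a(t,x)=a_0(t,x+\mu)$, $b=\partial_xa-xa$, and the window starts from $\gamma$. The map $\mu\mapsto f_\mu$ has period $2\pi/\omega$. The two signs correspond to $\mu=0$ and $\mu=\pi/\omega$.

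The process $Z=X+\mu$ starts from $\mc N(\mu,1)$. Its coefficients are $a_0$ and $\partial_xa_0-xa_0+\mu a_0$. Let $\gamma_\nu$ be the $\mc N(0,\nu^2)$ density. Girsanov's theorem gives
\[f_\mu(y)=E_0\Big[e^{\mu U-\mu^2Q/2}\prod_k\gamma_\nu(y_k-Z_{t_k}+\mu)\Big],\]
where $E_0$ refers to $\mu=0$ and, for a window starting at $t_j$,
\[U=Z_{t_j}+\int\{a_0(t,Z_t)/2\}^{1/2}dB_t,\qquad Q=1+\frac12\int a_0(t,Z_t)\,dt\le2 .\]
The product and the integrals range over the window. Since $U$ has all exponential moments, $f_\mu(y)$ extends to an entire periodic function of $\mu$. Replacing real $\mu$ by $\mu+\ii v$ multiplies the modulus of the integrand by $\exp\{v^2(Q+J/\nu^2)/2\}$. Thus $\int|f_{\mu+\ii v}(y)|dy\le e^{Iv^2/2}$.

Expand $f_\mu=\sum_{k\in\mathbb Z}f^{[k]}e^{\ii k\omega\mu}$. Shifting the contour in the integral for $f^{[k]}$ to $v=-k\omega/I$ gives
\[\|f^{[k]}\|_1\le e^{-k^2\omega^2/(2I)}=n^{-2k^2}.\]
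Hence $\|f_0-f_{\pi/\omega}\|_1=O(n^{-2})$. There are at most $Kn$ subjects, so the laws of the whole sample under $P_{s+}$ and $P_{s-}$ are at total variation distance $O(1/n)$.

\emph{Step 3: the two pulses interact.} In this step, norms and inner products are those of $L^2(\gamma)$. Let $g(x)=\Pr(x+\varepsilon_0\le0)$ or $g(x)=x$, and put $\Psi_{ss'}=E_{ss'}\{g(X_0)g(X_{t_J})\}$. This equals $\Pr(Y_0\le0,Y_J\le0)$ in the first case and $\Cov(X_0,X_{t_J})$ in the second.

Let $u_s(x)=E\{g(X_{t_J})\mid X_{t_{J-1}}=x\}$ when the second pulse has sign $s$. The pulses are mirror images in time, and $\bar b=b$ in \eqref{eq:rev}. So $u_s(x)$ also equals $E\{g(X_0)\mid X_{t_1}=x\}$ when the first pulse has sign $s$. With $\tau=(J-2)\Delta$, the Markov property gives $\Psi_{ss'}=\langle u_s,T_\tau u_{s'}\rangle$. Therefore
\begin{equation}\label{eq:echo}
\Psi_{++}-\Psi_{+-}-\Psi_{-+}+\Psi_{--}=\langle u_+-u_-,\,T_\tau(u_+-u_-)\rangle .
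\end{equation}
Because $T_\tau$ is positive semidefinite, a first-order approximation of $u_+-u_-$ will suffice.

Put $\mc Ku=\kappa u''+(\kappa'-x\kappa)u'$ and $\mc L_r=\mc L_0+s\delta\rho(r/h)\mc K$. Then $u_s=v(h)$, where $\partial_rv=\mc L_rv$ and $v(0)=T_{\Delta-h}g$. Let $e=\mc KT_\Delta g$ and
\[\tilde v(r)=T_{\Delta-h+r}g+s\delta e\int_0^r\rho(r'/h)\,dr' .\]
Then $\tilde v(0)=v(0)$, and
\[\partial_r\tilde v-\mc L_r\tilde v=s\delta\rho(r/h)\,\mc K(T_\Delta g-T_{\Delta-h+r}g)-s\delta\,\mc L_re\int_0^r\rho(r'/h)\,dr' .\]
All derivatives of $g$ of positive order are bounded, and $\kappa^{(i)}=O(\omega^i)$. So the right side has norm $O(\delta\omega h+\delta h\omega^3)=O(\delta)$. The evolution generated by $\mc L_r$ is a contraction on $L^2(\gamma)$, and Duhamel's formula gives $\|v(h)-\tilde v(h)\|=O(\delta h)$.

Put $G=(T_\Delta g)'$, which is not zero, and $e_0(x)=\sin(\omega x)G(x)$. Then $\|e+\omega e_0\|=O(1)$. Since $\delta h\omega=\omega^{-6}$,
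\begin{equation}\label{eq:diff}
u_+-u_-=-2\omega^{-6}(e_0+e_1),\qquad\|e_1\|=O(1/\omega).
\end{equation}
By the Riemann--Lebesgue lemma, both $\|e_0\|^2$ and $\omega^{-2}\|e_0'\|^2$ tend to $\|G\|^2/2$. Let $\Pi_\omega$ be the projection onto polynomials of degree at most $2\omega^2$. The Hermite expansion gives
\[\|e_0-\Pi_\omega e_0\|^2\le\|e_0'\|^2/(2\omega^2)\to\|G\|^2/4 .\]
Thus $\|\Pi_\omega e_0\|$ is bounded away from zero. By \eqref{eq:diff}, the quantity \eqref{eq:echo} is at least
\[e^{-2\tau\omega^2}\|\Pi_\omega(u_+-u_-)\|^2\ge c_*\omega^{-12}n^{-8\tau I}\ge c_*(\log n)^{-6}n^{-16\vartheta},\]
where we used $I\le2J/\nu^2$. For one of the two values of $s$, $|\Psi_{s+}-\Psi_{s-}|$ is at least half of this amount. For the first choice of $g$, this difference is a lower bound on the distance between the two functions $F$. Step 2 and Le Cam's bound complete the proof.
\end{proof}

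\subsection{Proof of Corollary \ref{crl}}
\begin{proof}
Let $r=\log n$. Let $H$ be a real Schwartz function on $\R^D$ whose Fourier transform takes values in $[0,1]$ and equals one on the unit ball. Put $H_r(y)=r^DH(ry)$ and $\tilde f=(\partial_1\cdots\partial_DH_r)*\hat F$. Since $|\Phi(\zeta)|\le e^{-\nu^2|\zeta|^2/2}$,
\[\|\tilde f-f\|_\infty\le C_*r^D\|\hat F-F\|_\infty+o(1/n).\]
Let $\hat f$ be the positive part of $\tilde f$ on $[-r,r]^D$, normalized to have integral one. If this positive part vanishes, use the uniform density on the cube. Normalization at most doubles the $L^1$ error. The mass and the first two moments of $f$ outside the cube are $o(1/n)$. This proves the first claim. It also shows that the covariances of $\hat f$ have error at most $C_*r^2\{\|\hat f-f\|_1+1/n\}$, and $\Cov(Y_j,Y_k)=\Cov(X_{t_j},X_{t_k})$ for $j\ne k$. Finally, the triangle inequality gives
\[\int\|\hat f(\cdot\mid y_S)-f(\cdot\mid y_S)\|_1f(y_S)\,dy_S\le2\|\hat f-f\|_1,\]
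for any choice of the conditional density where $\hat f(y_S)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nu}}
\begin{proof}
We identify $\nu$ from the fact that adding Gaussian noise destroys the Markov property. \citet[Lemma 1]{gass} use this idea for stationary scalar chains. Let $\pi$ be the distribution function of $(Y_0,Y_1,Y_2)$. We claim that if two sequences of models satisfy $\|\pi_i-\tilde\pi_i\|_\infty\to0$, then $\nu_i^2-\tilde\nu_i^2\to0$.

For a process in $\mc P$, let $f(x)=E(X_0\mid X_\Delta=x)$ and $g(x)=E(X_{2\Delta}\mid X_\Delta=x)$. The forward and reversed SDEs have Lipschitz coefficients. Coupling solutions from two starting points with the same Brownian motion shows that $f(x)-x$ and $g(x)-x$ have Lipschitz constants at most $C\Delta$. Choose $\Delta_0$ so that this is at most $1/4$. Then
\begin{equation}\label{eq:mono}
\{f(x)-f(x')\}\cdot\{g(x)-g(x')\}\ge\tfrac7{16}|x-x'|^2 .
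\end{equation}
Also $|f(0)|+|g(0)|\le C$.

Suppose that the claim fails. Pass to a subsequence along which both variances converge, with $\nu^2-\tilde\nu^2=s>0$ in the limit after relabelling. By tightness and the Arzel\`a--Ascoli theorem, we may assume that the latent triples converge in law to $(U_0,U_1,U_2)$ and $(\tilde U_0,\tilde U_1,\tilde U_2)$, and that the regression functions converge locally uniformly to $f,g$ and $\tilde f,\tilde g$. Inequality \eqref{eq:mono} persists, and $U_1$ has a density bounded by $L$. The identities
\[E(U_0\mid U_1)=f(U_1),\quad E(U_2\mid U_1)=g(U_1),\quad E(U_0\cdot U_2)=E\{f(U_1)\cdot g(U_1)\}\]
hold along the sequence, the last by the Markov property. They pass to the limit by the tail bound in \ref{A3}. The same holds with tildes.

The two limiting laws of the measurements agree. Cancelling a Gaussian factor in their characteristic functions, we may take $\tilde U_k=U_k+\sqrt s\,\xi_k$, where the $\xi_k$ are standard normal and independent of each other and of $(U_0,U_1,U_2)$. Then
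\[\tilde f(\tilde U_1)=E\{f(U_1)\mid\tilde U_1\},\quad\tilde g(\tilde U_1)=E\{g(U_1)\mid\tilde U_1\},\quad E(\tilde U_0\cdot\tilde U_2)=E(U_0\cdot U_2).\]
Let $U_1'$ be a conditionally independent copy of $U_1$ given $\tilde U_1$. The last two displays imply
\[E[\{f(U_1)-f(U_1')\}\cdot\{g(U_1)-g(U_1')\}]=0.\]
By \eqref{eq:mono}, $U_1=U_1'$ almost surely. This is impossible because $(U_1,\tilde U_1)$ has a joint density. The claim is proved.

Split each cohort in half. From the first half, compute the empirical version $\hat\pi$ of $\pi$. Choose a countable set of models whose functions $\pi$ are dense in the supremum norm. Let $\hat\nu\in[\nu_0,1]$ belong to a model in this set that minimizes $\|\pi-\hat\pi\|_\infty$ up to $1/n$. By the Vapnik--Chervonenkis inequality, $\|\hat\pi-\pi\|_\infty\le n^{-1/4}$ with probability at least $1-1/n$, for large $n$. By the claim, there is a deterministic sequence $\delta_n\to0$ such that $|\hat\nu^2-\nu^2|\le\delta_n$ on this event, for all models.

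On the second half, run the estimators with $\hat\nu$ in place of $\nu$ everywhere, including the tuning. Condition on the first half and on the event above. As $\hat\nu\ge\nu_0$, we have $M^2=O(\log n)$ uniformly. Lemma \ref{lem:stable} applies with $\Gamma=e^{\delta_nM^2}=n^{o(1)}$. In the proof of Lemma \ref{lem:pool}, $G$ and $\hat G$ are multiplied by $\exp\{(\hat\nu^2-\nu^2)\xi(z)\cdot\xi(z)/2\}$, whose modulus is at most $n^{o(1)}$ on $|z|\le5/4$. The identity $G(1)=\chi(\xi)$ holds for the new $w$. Every other exponential bound changes by a factor $\exp\{O(\delta_n\log n)\}$ at most. The exceptional event contributes at most $2/n$ to $E|\hat\Phi(\zeta)-\Phi(\zeta)|$, and \eqref{eq:inv} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prp}}
\begin{proof}
Again take $d=1$. Compare the processes with generator $\mc L_0$ and initial densities $\gamma(x)$ and $\gamma(x)\{1+\omega^{-2}\sin(\omega x)\}$. The second has marginals
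\[p_t(x)=\gamma(x)\{1+\omega^{-2}e^{-\omega^2(1-e^{-2t})/2}\sin(\omega e^{-t}x)\},\]
so both belong to $\mc P$ for large $\omega$. Their initial laws give the interval $[0,\pi/\omega]$ probabilities that differ by at least $c\omega^{-3}$. The likelihood ratio of one full measured trajectory is $1+\omega^{-2}E\{\sin(\omega X_0)\mid Y_0,\ldots,Y_K\}$, computed under the first model. In that model $X_0$ is conditionally Gaussian with a fixed variance $v>0$. The ratio therefore differs from one by at most $e^{-v\omega^2/2}$. Taking $\omega^2=4v^{-1}\log n$ and applying Le Cam's bound gives the result.
\end{proof}

\end{document}
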